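# A short proof of consistent group selection in high-dimensional partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the group Lasso and the adaptive group Lasso in a partially linear additive model that may have more groups than observations. The main theorem of Wei (2012) states that the group Lasso selects at most a constant multiple of the true number of groups, including all the large ones. We give a short, self-contained proof with smaller constants. The criterion is minimized over all small models containing the true one. Two inequalities show that the size limit is not binding, so the minimizer is the group Lasso estimator. No solution path, restricted eigenvalue or null space property is needed. We also prove the accompanying results on estimation and on selection by the adaptive group Lasso. The published statements omit some hypotheses, chiefly a bound on the spline bias. We supply them and show by examples that the statements are false as printed.

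*Key words and phrases.* Adaptive group Lasso, group Lasso, selection consistency, semiparametric regression, sparse Riesz condition.

## 1 Introduction

Suppose that we observe independent copies $(Y_i,X_i,T_i)$, $1\le i\le n$, from the model
$$
Y_i=\sum_{k=1}^p X_{ik}'\beta_k+\sum_{j=1}^J g_j(T_{ij})+\varepsilon_i . \tag{1.1}
$$
Here $X_{ik}\in\mathbb R^{d_k}$ is the $k$th group of covariates and the $g_j$ are unknown smooth functions. Only $q$ of the vectors $\beta_k$ are nonzero, while $p$ may far exceed $n$. Wei (2012) removes the $g_j$ by spline projection, applies the group Lasso (Yuan and Lin (2006)), and then reweights the penalty as in Zou (2006). The central result, Theorem 3.1 of that paper, says that the first step selects $O(q)$ groups and misses no large group. Theorem 3.2 there gives rates of convergence, and Theorem 3.3 gives selection consistency of the second step.

The difficulty is a circularity. The eigenvalue assumption concerns only sparse vectors, and the sparsity of the estimator is what has to be proved. The literature has two ways around this.

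The first bounds the size of the selected model on the assumption that it is not too large, and removes the assumption by following a continuous path of solutions. It is due to Zhang and Huang (2008) and was sharpened by Zhang (2010), Huang and Zhang (2012) and Bellec and Zhang (2022). Wei and Huang (2010) sketch a version for groups, and the proof in Wei (2012) rests on that version.

The second extends the eigenvalue bound to vectors that are not sparse, by sorting their coordinates and cutting them into blocks. The resulting restricted eigenvalue or null space property bounds the prediction error, which in turn bounds the number of selected variables. See Bickel, Ritov and Tsybakov (2009), Belloni and Chernozhukov (2013), Foucart, Tadmor and Zhong (2023) and, for groups, Lounici et al. (2011) and Kato (2012). The shortest complete argument of this kind that we know is in Foucart (2023). It treats individual variables, and for sparse condition number $\bar\gamma$ it needs eigenvalue bounds on about $4\bar\gamma q$ columns without noise and $36\bar\gamma q$ columns with noise. Wei's theorem provides them only on about $(2+4\bar\gamma)q$ groups.

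We use neither a path nor an extension. We take the best fit among all small models containing the true one. Its error is sparse by construction, so the eigenvalue assumption applies directly. Few blocks of its gradient can then be large, and these blocks fit into one small model together with the true groups. This proves that the fit is optimal without the restriction. The whole argument is Lemma 2 of Section 6.

The ingredients have precedents. Counting large gradient blocks is the last step of the second approach, and Xiao and Zhang (2013) use such a count to keep the iterates of an algorithm sparse. Certifying a restricted fit is the witness method of Wainwright (2009), in which the model is fixed in advance. Journée et al. (2010) obtain global optimality from an inactive rank constraint, and R. Y. Zhang (2026) bounds the error of the Lasso under a limit on its support. Our contribution is to obtain the dimension bound by optimizing the witness over all small models, an argument we have not seen elsewhere. The proof for the adaptive step is the usual witness argument.

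Section 2 defines the estimators, and Section 3 states the results, numbered as in Wei (2012). Section 4 gives counterexamples to the printed statements. Section 5 contains some remarks. The proofs are in Section 6 and do not depend on Section 4.

## 2 Penalized estimation with the adaptive group Lasso penalty

Let the $T_{ij}$ lie in a compact interval. Let $S_n$ be the space of splines of order $l$ on this interval, with dimension $m_n$ and mesh $O(1/m_n)$. Let $Z$ be the $n\times Jm_n$ matrix of B-splines evaluated at the $T_{ij}$, and let $P_Z$ be the orthogonal projection onto its column space. Put
$$
W=(I-P_Z)X,\qquad y=(I-P_Z)Y,\qquad \mathbf g=\Big(\sum_j g_j(T_{ij})\Big)_{i\le n},\qquad e=\mathbf g+\varepsilon .
$$
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the $L^2$ norm of a function. A subscript $k$ or $A\subset\{1,\dots,p\}$ picks out the corresponding groups. The support of a vector is the set of its nonzero groups.

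After the spline coefficients are profiled out, the criterion is
$$
L(\theta)=\|y-W\theta\|^2+\lambda\sum_{k=1}^p\omega_k\|\theta_k\|,\qquad \lambda>0. \tag{2.1}
$$
The negative gradient of its first term is
$$
u(\theta)=2W'(y-W\theta)=2W'\{e-W(\theta-\beta)\}. \tag{2.2}
$$

*Step 1.* The group Lasso estimator $\tilde\beta$ minimizes (2.1) with $\lambda=\lambda_{n1}$ and $\omega_k=1$. Its support is denoted by $\tilde A_1$.

*Step 2.* The adaptive group Lasso estimator $\hat\beta$ minimizes (2.1) with $\lambda=\lambda_{n2}$ and $\omega_k=1/\|\tilde\beta_k\|$. Groups with infinite weight are set to zero and deleted from the problem.

The estimators $\tilde g_j\in S_n$ are obtained by writing the $i$th entry of $P_Z(Y-X\tilde\beta)$ as a constant plus $\sum_j\tilde g_j(T_{ij})$, with $\sum_i\tilde g_j(T_{ij})=0$ for each $j$. Fitting this constant amounts to centering the data. Omitting it only changes $P_Z$, and Theorems 3.1, 3.2(i) and 3.3 hold for any orthogonal projection determined by the covariates.

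## 3 Asymptotic properties of the estimators

Let $A_1=\{1,\dots,q\}$, $q\ge1$, be the support of $\beta$, and let $A_0$ be its complement. Put $d^*=\max_k d_k$, $d_*=\min_k d_k$, $d=d^*/d_*$ and $N=\sum_k d_k$. Let $q^*$ be an integer with $q\le q^*\le p$. All of these may depend on $n$. Conditions involving the covariates need only hold with probability tending to one.

Conditions labelled A or B are those of Wei (2012). Conditions labelled C are added here.

**(A1)** $Eg_j(T_{1j})=0$, and the $g_j$ are Hölder smooth of order $s_g\in(1/2,l]$ with a common constant.

**(A2)** $\min_{k\in A_1}\|\beta_k\|\ge b_n>0$.

**(A3)** For $|A|\le q^*$, the eigenvalues of $X_A'X_A/n$ lie in a fixed interval $[c_*,c^*]\subset(0,\infty)$.

**(A4)** The errors are i.i.d. and independent of the covariates, with mean zero, variance $\sigma^2$ and $P(|\varepsilon_i|>x)\le C_1\exp(-C_2x^2)$ for $x\ge0$.

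We use two textbook facts. Under (A4) there is a constant $\tau$ such that
$$
E\exp(t\varepsilon_i)\le\exp(\tau^2t^2/2)\quad\text{for all real }t \tag{3.1}
$$
(Vershynin (2018), Section 2.5). For normal errors $\tau=\sigma$. Under (A1) there are $f_j\in S_n$ such that
$$
\sup_t|g_j(t)-f_j(t)|\le Cm_n^{-s_g}, \tag{3.2}
$$
with $C$ independent of $j$ and $n$ (de Boor (2001), Chapter XII).

### 3.1 Estimation consistency of the group Lasso

Let $\gamma_{n*}$ and $\gamma_n^*$ be the smallest and largest eigenvalues of the matrices $\Sigma_A=W_A'W_A/n$ with $|A|\le q^*$. Put $\bar\gamma=\gamma_n^*/\gamma_{n*}$, taken as infinite if $\gamma_{n*}=0$. For a constant $c_0>0$, Wei's penalty level is
$$
\lambda_{n,p}=2\sigma\sqrt{8(1+c_0)d^*d^2q^*\bar\gamma\gamma_n^*\,n\log N}.
$$
We measure the spline bias by
$$
\delta(m)=\max_{|A|\le m}\|W_A'\mathbf g\|/n,
$$
and assume the following for some constant $\eta\in(0,1)$.

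**(C1)** $\eta^2(1+c_0)\sigma^2>\tau^2$.

**(C2)** $n\delta(q^*)\le(1-\eta)\lambda_{n1}\sqrt q/4$.

Condition (C1) only specifies $c_0$. Every $c_0>0$ is allowed for normal errors, and every sufficiently large $c_0$ is allowed under (A4). Condition (C2) says that the penalty dominates the bias.

**Theorem 3.1.** *Suppose that (A4), (C1) and (C2) hold, that $N\to\infty$ and $\lambda_{n1}\ge\lambda_{n,p}$, and that*
$$
(1+4\bar\gamma)q\le q^*. \tag{3.3}
$$
*Then, with probability tending to one, $\tilde\beta$ is unique and*

(i) $|\tilde A_1|\le4\bar\gamma q$;

(ii) *every group with $\|\beta_k\|>3\lambda_{n1}\sqrt q/(4n\gamma_{n*})$ is selected.*

Wei (2012) assumes $(2+4\bar\gamma)q+1\le q^*$, which implies (3.3). The conclusions there have the bound $M_1q$ in (i) and the threshold $M_2\lambda_{n1}/n$ in (ii), where
$$
M_1=2+4d\bar\gamma>4\bar\gamma,\qquad
M_2=d_*\left(\frac{\{2/3+4d\bar\gamma(7+4\bar\gamma)\}q}{\gamma_{n*}\gamma_n^*}\right)^{1/2}>\frac{\sqrt q}{\gamma_{n*}} .
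$$
Both therefore follow from Theorem 3.1.

To estimate the individual $g_j$ one needs them to be identifiable, which (A1)–(A4) do not ensure. The next condition is used only in part (ii) of Theorem 3.2.

**(C3)** $\max_jEg_j(T_{1j})^2=O(1)$. There is a constant $c>0$ such that $c\sum_j\|\phi_j\|_2^2\le n^{-1}\sum_i\{\sum_j\phi_j(T_{ij})\}^2$ for all $\phi_j\in S_n$ with $\sum_i\phi_j(T_{ij})=0$.

**Theorem 3.2.** *Assume the conditions of Theorem 3.1.*

(i) *With probability tending to one,*
$$
\|\tilde\beta-\beta\|\le\frac{3\lambda_{n1}\sqrt q}{4n\gamma_{n*}}. \tag{3.4}
$$

(ii) *If (A1), (A3) and (C3) also hold, then*
$$
\sum_{j=1}^J\|\tilde g_j-g_j\|_2^2=O_p\left(\frac{Jm_n}{n}+J^2m_n^{-2s_g}+\frac{c^*\lambda_{n1}^2q}{n^2\gamma_{n*}^2}\right).
$$

The square of (3.4) is, up to a constant, the last of the three terms in Wei's Theorem 3.2(i). The terms in (ii) are at most constant multiples of the second, fourth and fifth terms in Wei's Theorem 3.2(ii).

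**Remark 3.1.** Since $W'Z=0$, (3.2) gives $\delta(q^*)\le C\sqrt{\gamma_n^*}\,Jm_n^{-s_g}$. So (C2) holds if $nJ^2m_n^{-2s_g}=o(qq^*d^*\log N)$. Cancellation can make the bias much smaller. If the entries of $X$ are bounded, centered and independent of $T$, Hoeffding's inequality gives $n\delta(q^*)=O_p(Jm_n^{-s_g}\sqrt{d^*q^*n\log N})$. Then (C2) holds whenever $Jm_n^{-s_g}\to0$ and $\gamma_n^*$ stays away from zero.

**Remark 3.2.** Wei's proof also needs the bias to be small. Its last display bounds the approximation error by a quantity containing $m_n$, whereas the event to be verified has $d_*$ in that position. Example 4.1 shows that this gap cannot be closed.

### 3.2 Selection consistency of the adaptive group Lasso

In the next theorem $\tilde\beta$ may be any initial estimator. In (B2), logarithms smaller than one are read as one.

**(B1)** $r_n\max_{k\in A_0}\|\tilde\beta_k\|=O_p(1)$, and $P(\min_{k\in A_1}\|\tilde\beta_k\|\ge c_bb_n)\to1$ for a constant $c_b>0$.

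**(B2)**
$$
\frac{\sqrt{d^*\log q}}{\sqrt n\,b_n}+\frac{\lambda_{n2}(d^*)^{3/2}q}{nb_n^2}\to0,\qquad
\frac{\sqrt{nd}\,\log(p-q)}{r_n\lambda_{n2}}+\frac{(d^*)^{5/2}q^2}{r_nb_n\sqrt{d_*}}\to0 .
$$

**(C4)** The smallest eigenvalue of $\Sigma_{A_1}$ is bounded away from zero.

**(C5)** $\delta(q)=o_p(b_n)$ and $n\delta(q)+\sqrt{nd^*}=o_p(r_n\lambda_{n2})$.

Lemma 1 of Wei (2012) asserts that (C4) follows from (A1) and (A3). Example 4.3 shows that it does not. The requirement on $\sqrt{nd^*}$ in (C5) follows from (B2) whenever $d_*=O(\log^2(p-q))$.

**Theorem 3.3.** *Suppose that (A2)–(A4), (B1), (B2), (C4) and (C5) hold. Then, with probability tending to one, $\hat\beta$ is unique and its support is $A_1$.*

The proof uses (B2) and (C5) only through the following consequences, in which $\kappa_n=\delta(q)+\lambda_{n2}\sqrt q/(nb_n)$:
$$
\sqrt{\frac{d^*+\log q}{n}}+\kappa_n=o_p(b_n),\qquad
\sqrt{\frac{d^*+\log(p-q)}{n}}+\kappa_n=o_p\Big(\frac{r_n\lambda_{n2}}{n}\Big). \tag{3.5}
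$$

**Corollary 3.1.** *Assume the conditions of Theorem 3.1, with $\gamma_{n*}$ bounded away from zero. Assume also (A2), (A3), (B2) and (C5), with $r_n=n/(\lambda_{n1}\sqrt q)$. Then the two-step procedure of Section 2 selects exactly $A_1$ with probability tending to one.*

Indeed, (3.4) gives $\|\tilde\beta-\beta\|=O_p(1/r_n)$, and (B2) gives $r_nb_n\to\infty$. Hence (B1) holds with $c_b=1/2$. The bound on $\gamma_{n*}$ gives (C4), so Theorem 3.3 applies.

## 4 Examples

These examples satisfy the hypotheses printed in Wei (2012) and violate the conclusions. Assertions about random quantities hold with probability tending to one.

### 4.1 The spline bias

**Example 4.1.** Let $J=1$, $p=n$ and $d_k=1$. Let $T$ be uniform on $[0,1]$, let $g(t)=t^2-1/3$, and let the errors be standard normal. Use continuous linear splines on $K\asymp n^{1/5}$ equal cells, with $K$ a multiple of 8. Since $s_g=2$, this is the choice $m_n\asymp n^{1/(2s_g+1)}$ made in Wei's proof.

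Let $\psi$ have period one and equal $\sqrt{180}\,(x^2-x+1/6)$ on $[0,1]$. On that interval it has norm one and is orthogonal to linear functions. For $R=1$ or $R=8$, put
$$
X_k=\sqrt R\,\psi(KT)\,1\{(k-1)/R\le T<k/R\},\qquad k\le R,
$$
and let the other covariates be independent random signs. Put $a_n=(180R)^{-1/2}K^{-2}\asymp n^{-2/5}$. Then $g(T)-a_n\sum_{k\le R}X_k$ is a linear spline in $T$. Taking $q=1$ and $\beta_1=-a_n$, we get
$$
y=a_n\sum_{k=2}^RW_k+(I-P_Z)\varepsilon. \tag{4.1}
$$

The covariates are bounded and orthonormal, so the entries of $X'X/n-I$ tend to zero uniformly by Hoeffding's inequality. Lemma 3, applied to the stacked vector of signs, gives $\max_{k>R}\|P_ZX_k\|^2=O_p(K+\log n)$. For $k\le R$, $\|P_ZX_k\|$ is at most the length of the projection of $X_k$ onto the cellwise linear functions. A cell with $\nu$ points contributes $o(\nu)$ to the expected square of this length, by the law of large numbers and bounded convergence. Every cell has at least $n/(2K)$ points, so $\|P_ZX_k\|^2=o_p(n)$.

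With $q^*=50$ it follows that $\gamma_{n*},\gamma_n^*\to1$ and $M_1\to6$. Take $\lambda_{n1}=n^{0.55}$. Then $\lambda_{n1}\ge\lambda_{n,p}$, $M_2\lambda_{n1}/n=o_p(a_n)$ and $\max_k|W_k'\varepsilon|=o_p(\lambda_{n1})$.

If $R=8$, apply Lemma 2 to the representation (4.1), with seven nonzero coefficients and $e=\varepsilon$. It shows that groups $2,\dots,8$ are all selected. Since $7>M_1q$, part (i) of the printed Theorem 3.1 fails. If $R=1$, then $y$ is pure noise and $\tilde\beta=0$ by Lemma 1, so part (ii) fails.

Still with $R=1$, use $\beta$ itself as the initial estimator, and take $b_n=a_n$, $r_n=n$ and $\lambda_{n2}=n^{0.15}$. Then (B1) and (B2) hold. But $\lambda_{n2}\omega_1\asymp n^{0.55}$, so $\hat\beta=0$ and the printed Theorem 3.3 fails too.

### 4.2 The remaining conditions

**Example 4.2** (the constant $c_0$). Fix any $c_0>0$. Let $J=0$, $p=n$, $d_k=1$, $q=1$ and $q^*=12$. Let the entries of $X$ be independent and symmetric, with absolute value $\sqrt n$ with probability $n^{-8/5}$ and $1$ otherwise. Let $\varepsilon_i$ be standard normal with probability $\sigma^2$ and zero otherwise.

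There are about $n^{2/5}$ large entries in $X$, no two in one row or column. The diagonal entries of $X'X/n$ therefore lie in $[1,2]$, and the others are uniformly $O_p(\sqrt{\log n/n})$. Thus $M_1<11$. If the constant $\sigma$ is small enough, $\lambda_{n1}=\frac12\sqrt{n\log n}$ exceeds $\lambda_{n,p}$.

Since $P(|\varepsilon_i|>\frac12\sqrt{\log n})=n^{-1/8+o(1)}$, at least twelve large entries lie in rows with such an error. Choose twelve without looking at the signs in $X$. Their columns satisfy $|X_k'\varepsilon|\ge\frac12\sqrt{n\log n}-O_p(\sqrt n)$.

Suppose that $|\tilde A_1|\le10$. Then (2.2) and (6.1) on $A=\tilde A_1\cup A_1$ give $\|\tilde\beta-\beta\|=O_p(\sqrt{\log n/n})$. One of the twelve columns lies outside $A$, and for it $|u_k(\tilde\beta)|\ge\{1-o_p(1)\}\sqrt{n\log n}>\lambda_{n1}$. This contradicts (6.1). Hence $|\tilde A_1|>M_1q$, and (C1) cannot be dropped.

**Example 4.3** (identifiability). Let $J=1$, $g=0$ and $T$ be uniform on $[0,1]$. Let $X_1=\sqrt{12}\,(T-1/2)$, let the other $n-1$ covariates be independent random signs, and take $q=1$ and $\beta_1=1$. Then (A3) holds. So do (B1) and (B2), with $\tilde\beta=\beta$, $r_n=n$ and $b_n=\lambda_{n2}=1$. But $W_1=0$ for $l\ge2$, so $\hat\beta_1=0$. Thus (C4) cannot be dropped.

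Similarly, if $J=2$ and $T_{i1}=T_{i2}$, the data cannot distinguish $(g_1,g_2)=(g,-g)$ from $(0,0)$. Some condition like (C3) is therefore needed in Theorem 3.2(ii).

**Example 4.4** (large groups). Let $J=0$, $p=2$, $q=1$ and $d_1=d_2=\lceil n^{0.1}\rceil$, with independent standard normal covariates and errors. Take $\|\beta_1\|=b_n=\lambda_{n2}=1$ and $r_n=n^{0.52}$. Let $\tilde\beta_1=\beta_1$ and $\|\tilde\beta_2\|=1/r_n$. Then (B1), (B2) and (C4) hold, and there is no bias.

The residual of the fit on the first group is independent of $X_2$ and has squared length at least $\{1-o_p(1)\}n$. At this fit, therefore, $\|u_2\|\ge n^{0.55}>\lambda_{n2}\omega_2$, and so $\hat\beta_2\ne0$. The term $\sqrt{nd^*}$ in (C5) cannot be dropped.

## 5 Concluding remarks

The dimension bound, the error bound and uniqueness all come from one deterministic lemma. The lemma does not involve the group sizes, which is why the ratio $d$ disappears from the bound in Theorem 3.1(i). Noise and spline bias enter through the single quantity $\max_{|A|\le q^*}\|W_A'e\|$, so the semiparametric model needs no separate argument.

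We have not optimized the constant $4\bar\gamma$. For individual variables, the later path arguments cited in Section 1 can give smaller constants. We have also not treated the rates for the second-step estimators in Theorem 3.4 of Wei (2012).

## 6 Proofs

We begin with three lemmas. Lemma 1 records the standard optimality conditions, and Lemma 2 is the main step. Lemma 3 is not needed for Theorems 3.1 and 3.2.

**Lemma 1.** *Let $\theta$ minimize $L$ among the vectors supported in $A$, and put $u=u(\theta)$. Then*
$$
\|u_k\|\le\lambda\omega_k\quad\text{and}\quad u_k'\theta_k=\lambda\omega_k\|\theta_k\|\qquad\text{for }k\in A. \tag{6.1}
$$
*If also $W_A$ has full column rank and $\|u_k\|<\lambda\omega_k$ for all $k\notin A$, then $\theta$ is the unique minimizer of $L$.*

**Proof.** Relation (6.1) is the first-order condition that $u_k$ be a subgradient of $\lambda\omega_k\|\cdot\|$ at $\theta_k$. Expanding the square and using (6.1), we get for every $\zeta$
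$$
L(\zeta)-L(\theta)=\|W(\zeta-\theta)\|^2+\sum_k\big(\lambda\omega_k\|\zeta_k\|-u_k'\zeta_k\big).
$$
Under the additional assumptions each term is nonnegative. If all vanish, then $\zeta$ is supported in $A$ and $W(\zeta-\theta)=0$, so $\zeta=\theta$. ∎

**Lemma 2.** *Let all $\omega_k=1$. Suppose that (3.3) holds and that*
$$
\|W_A'e\|\le\lambda\sqrt q/4\qquad\text{whenever }|A|\le q^*. \tag{6.2}
$$
*Then $L$ has a unique minimizer. It has at most $4\bar\gamma q$ nonzero groups and lies within distance $3\lambda\sqrt q/(4n\gamma_{n*})$ of $\beta$.*

**Proof.** Call a set $A$ *admissible* if $A_1\subset A$ and $|A|\le q^*$. Let $\theta$ minimize $L$ over all vectors supported in some admissible set. It exists because these vectors form a finite union of subspaces and $L$ is continuous and coercive. Put $h=\theta-\beta$ and $u=u(\theta)$. Then $h$ has at most $q^*$ nonzero groups, and (6.1) holds on every admissible set containing the support of $\theta$.

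For $k\in A_1$ we have $\|u_k\|\le\lambda$. For $k\notin A_1$ we have $u_k'h_k=u_k'\theta_k\ge0$. Hence $-u'h\le\lambda\sqrt q\,\|h\|$, and (2.2) and (6.2) give
$$
n\gamma_{n*}\|h\|^2\le\|Wh\|^2=h'W'e-\tfrac12u'h\le\tfrac34\lambda\sqrt q\,\|h\|. \tag{6.3}
$$
Thus $\|h\|\le3\lambda\sqrt q/(4n\gamma_{n*})$ and $\|Wh\|\le3\lambda\sqrt q/(4\sqrt{n\gamma_{n*}})$. By (2.2) again, every set $B$ with $|B|\le q^*$ satisfies
$$
\|u_B\|\le2\|W_B'e\|+2\sqrt{n\gamma_n^*}\,\|Wh\|\le\tfrac12\lambda\sqrt q+\tfrac32\lambda\sqrt{\bar\gamma q}\le2\lambda\sqrt{\bar\gamma q}. \tag{6.4}
$$

Let $D=\{k:\|u_k\|\ge\lambda\}$. By (6.1), $D$ contains the support of $\theta$. Applying (6.4) to a subset of $D$ of size $\min(|D|,q^*)$ shows that this size is at most $4\bar\gamma q$. Since $4\bar\gamma q<q^*$, we get $|D|\le4\bar\gamma q$.

By (3.3), the set $A=A_1\cup D$ is therefore admissible. So $\theta$ minimizes $L$ among the vectors supported in $A$, and $W_A$ has full column rank. Outside $A$ we have $\|u_k\|<\lambda$ by the definition of $D$. Lemma 1 now shows that $\theta$ is the unique minimizer of $L$. ∎

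**Lemma 3.** *Let $\varepsilon$ have independent entries satisfying (3.1). Let $H_1,\dots,H_m$ be nonrandom matrices, each with at most $r$ columns and norm at most $a$. Then*
$$
E\max_k\|H_k'\varepsilon\|^2\le4\tau^2a^2(r+\log m).
$$

**Proof.** We use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). By scaling, assume $\tau a=1$. Let $G$ be a standard normal vector independent of $\varepsilon$. Then
$$
E\exp(\|H_k'\varepsilon\|^2/4)=E\exp(\varepsilon'H_kG/\sqrt2)\le E\exp(\|G\|^2/4)\le2^{r/2}.
$$
Summing over $k$ and using Jensen's inequality gives $\exp(E\max_k\|H_k'\varepsilon\|^2/4)\le m2^{r/2}$. ∎

**Proof of Theorem 3.1.** Condition on the covariates. Each column $w$ of $W$ has $\|w\|^2\le n\gamma_n^*$, so (3.1) and Markov's inequality give
$$
P(|w'\varepsilon|>x)\le2\exp\{-x^2/(2\tau^2n\gamma_n^*)\}.
$$
Take $x=\eta\sigma\sqrt{2(1+c_0)\gamma_n^*n\log N}$. The probability that $|w'\varepsilon|>x$ for some column is at most $2N^{1-\eta^2(1+c_0)\sigma^2/\tau^2}$, which tends to zero by (C1). Outside this event,
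$$
\|W_A'\varepsilon\|\le x\sqrt{d^*q^*}\le\eta\lambda_{n,p}/4\le\eta\lambda_{n1}\sqrt q/4\qquad\text{whenever }|A|\le q^*.
$$
Adding (C2) gives (6.2) with $\lambda=\lambda_{n1}$. Lemma 2 yields uniqueness, part (i) and (3.4). Part (ii) follows because an unselected group has $\|\beta_k\|\le\|\tilde\beta-\beta\|$. ∎

**Proof of Theorem 3.2.** Part (i) has just been proved. For part (ii), take $f_j$ from (3.2) and put $\mathbf f=(\sum_jf_j(T_{ij}))_{i\le n}$. Then
$$
P_Z(Y-X\tilde\beta)-\mathbf f=P_Z\{\varepsilon+(\mathbf g-\mathbf f)-X(\tilde\beta-\beta)\}. \tag{6.5}
$$
We have $E\|P_Z\varepsilon\|^2\le\sigma^2Jm_n$ and $\|\mathbf g-\mathbf f\|^2\le C^2nJ^2m_n^{-2s_g}$. Since $\tilde\beta-\beta$ has at most $q^*$ nonzero groups, (A3) gives $\|X(\tilde\beta-\beta)\|^2\le nc^*\|\tilde\beta-\beta\|^2$. By (3.4), the squared length of (6.5), divided by $n$, has the order claimed in (ii).

Let bars denote sample means, and put $\phi_j=\tilde g_j-f_j+\bar f_j$. Centering the vector (6.5) does not increase its length and produces the entries $\sum_j\phi_j(T_{ij})$. By (C3), $\sum_j\|\phi_j\|_2^2$ has the claimed order. Finally, $|\tilde g_j-g_j-\phi_j|\le2Cm_n^{-s_g}+|\bar g_j|$ everywhere, and $E\sum_j\bar g_j^{\,2}=O(J/n)$. ∎

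**Proof of Theorem 3.3.** Put $V=W_{A_1}$ and $H=V(V'V)^{-1}$. By (C4) and (A3), $\|H\|=O_p(n^{-1/2})$ and $\max_k\|W_k\|=O_p(n^{1/2})$. By (B1), we may assume that $\omega_k\le1/(c_bb_n)$ for $k\in A_1$.

Let $\theta$ minimize the adaptive criterion among the vectors supported in $A_1$. Put $u=u(\theta)$ and $v=V'\mathbf g-u_{A_1}/2$. By (6.1),
$$
\|v\|\le n\delta(q)+\lambda_{n2}\sqrt q/(2c_bb_n)=O(n\kappa_n).
$$
Solving (2.2) on $A_1$ and substituting the solution back, we obtain
$$
\theta_{A_1}-\beta_{A_1}=H'\varepsilon+H'Hv,\qquad
u_k/2=W_k'(I-VH')\varepsilon+W_k'\mathbf g-W_k'Hv\quad(k\in A_0).
$$
The matrix $I-VH'$ is an orthogonal projection. Conditionally on the covariates, apply Lemma 3 to the $q$ column blocks of $H$, and then to the $p-q$ matrices $(I-VH')W_k$. Together with (3.5), this gives
$$
\max_{k\in A_1}\|\theta_k-\beta_k\|=O_p\Big(\sqrt{(d^*+\log q)/n}+\kappa_n\Big)=o_p(b_n),
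$$
$$
\max_{k\in A_0}\|u_k\|=O_p\Big(\sqrt{n\{d^*+\log(p-q)\}}+n\kappa_n\Big)=o_p(r_n\lambda_{n2}).
$$
By the first bound and (A2), the support of $\theta$ is $A_1$ with probability tending to one. By the second bound and (B1), $\max_{k\in A_0}\|u_k\|\,\|\tilde\beta_k\|=o_p(\lambda_{n2})$. So, with probability tending to one, $\|u_k\|<\lambda_{n2}\omega_k$ for all $k\in A_0$. Lemma 1 then shows that $\theta$ is the unique minimizer $\hat\beta$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* **28**, 713–743.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* **19**, 521–547.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37**, 1705–1732.

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. New York: Springer.

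Foucart, S. (2023). The sparsity of LASSO-type minimizers. *Applied and Computational Harmonic Analysis* **62**, 441–452.

Foucart, S., Tadmor, E. and Zhong, M. (2023). On the sparsity of LASSO minimizers in sparse data recovery. *Constructive Approximation* **57**, 901–919.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research* **13**, 1839–1864.

Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization* **20**, 2327–2351.

Kato, K. (2012). Two-step estimation of high dimensional additive models. arXiv:1207.5313.

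Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics* **39**, 2164–2204.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Wei, F. (2012). Group selection in high-dimensional partially linear additive models. *Brazilian Journal of Probability and Statistics* **26**, 219–243.

Wei, F. and Huang, J. (2010). Consistent group selection in high-dimensional linear regression. *Bernoulli* **16**, 1369–1384.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization* **23**, 1062–1091.

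Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Ser. B* **68**, 49–67.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* **38**, 894–942.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics* **36**, 1567–1594.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
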